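# Minimax Inference for Quantile Regression in Growing Dimension via Multi-Affine Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many covariates a linear quantile regression can contain before root-$n$ inference on one coefficient becomes impossible. Suppose that the $d$ covariates are sub-Gaussian with an unknown law. Suppose also that the conditional density of the response is Hölder smooth of order $s\ge 1/2$ in the response, with no smoothness in the covariates. For $d\le n^{1-\kappa}$, with any fixed $\kappa>0$, we show that the minimax rate for a coefficient is

$$n^{-1/2}+\Big(\frac{d}{n\log n}\Big)^{(s+1)/2}.$$

A uniformly asymptotically normal root-$n$ estimator exists if and only if $d=o(n^{s/(s+1)}\log n)$. For Lipschitz densities this improves the known sufficient condition $d=o(n^{3/8})$, and for smoother densities it passes $\sqrt n$ by a polynomial factor. The estimator runs in polynomial time and has the classical asymptotic variance. The lower bound holds for a known design with Gaussian nuisance covariates.

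## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is a standard tool for predicting tails and for comparing groups away from the mean. Often a single coefficient is of interest, such as the gap between two groups at a given quantile, and many other covariates enter as controls. It is then important to know how fast the dimension $d$ may grow with the sample size $n$ while confidence intervals of length $n^{-1/2}$ remain valid.

This question has been studied for particular estimators. For ordinary quantile regression, the normal approximations of Welsh (1989), He and Shao (2000) and Pan and Zhou (2021) require roughly $d^3=o(n)$. A cubic condition on the effective dimension also appears in the recent work of Jacobson et al. (2026). He et al. (2023) smooth the loss and obtain $d^{8/3}=o(n)$ for Lipschitz conditional densities. Their remainder contains the term $d/(n\sqrt h)$, where $h$ is the bandwidth, so that analysis stays below $d=\sqrt n$. Bai et al. (2021) show that the ordinary estimator has a coverage bias of order $d/n$ in a Gaussian model, and Gibbs et al. (2025) correct its predictive coverage. These results do not say what the best estimator of a coefficient can achieve.

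More is known when the estimating equation is smooth. Bias corrections give normality up to about $d=n^{2/3}$ for least squares (Chang et al., 2023) and for smooth Z-estimators (Lin et al., 2024). For a known functional of smoothness $s+1$ in a Gaussian shift model, the worst-case rate is $n^{-1/2}+(d/n)^{(s+1)/2}$ (Koltchinskii and Zhilova, 2021, following Ibragimov et al., 1986). Neither line of work covers quantile regression. Its score is discontinuous, and its population score depends on an unknown conditional law that may vary arbitrarily with the covariates.

Our estimator modifies the score only for observations in a thin layer around a pilot hyperplane. There it replaces the indicator by a polynomial, and evaluates each factor of each monomial at an independent estimate. The use of independent estimates in the arguments of a multilinear form comes from higher-order influence functions (Robins et al., 2008) and sample-split Taylor expansions (Koltchinskii and Li, 2023). Polynomials of logarithmic degree were used for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). The additional step here is to show that the resulting update contracts the error in every fixed direction, although the polynomial is itself unknown.

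Our lower bound uses high-frequency perturbations, as in deconvolution (Fan, 1991). El Karoui and Purdom (2018) used deconvolution to recover the error law in high-dimensional regression. We prove that a corresponding loss of resolution affects every estimator.

We make three contributions.

(1) We construct an estimator whose linear functionals have the classical Bahadur expansion, with remainder of order $\{d/(n\log n)\}^{(s+1)/2}+o(n^{-1/2})$.

(2) We prove a matching minimax lower bound, including the logarithm.

(3) We deduce that $d=o(n^{s/(s+1)}\log n)$ is necessary and sufficient for uniform asymptotic normality at the root-$n$ rate.

Section 2 describes the model and the approximation tool. Section 3 constructs and analyzes the estimator, Section 4 gives the lower bound, and Section 5 treats computation and standard errors. The proofs are in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The standard normal distribution function is $\Phi$. The *weak norm* of a random vector is

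$$\|v\|_{\rm w}=\sup_{|u|=1}\|u^\top v\|_2 .$$

It equals $|v|$ when $v$ is deterministic. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $\tau,s,s_0,L,\kappa$ introduced below, and never on $d$ or $n$. All statements are for $n$ larger than such a constant.

## 2 Problem Setup and Preliminaries

### 2.1 The Quantile Regression Model

Fix $\tau\in(0,1)$, $s\ge1/2$ and $L\ge1$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where

$$Y=X^\top\beta^*+\varepsilon .$$

Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional distribution function and density of $\varepsilon$. With $\ell=\lceil s\rceil-1$, let $\|g\|_{C^s}$ be the maximum of $\sup|g|,\dots,\sup|g^{(\ell)}|$ and the Hölder constant of $g^{(\ell)}$ of order $s-\ell$.

**Definition 1 (Model class).** The class $\mathcal P_d(s,L)$ consists of the laws that satisfy the following conditions.

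a) $\Sigma=\mathbb EXX^\top\succeq L^{-1}I$, and $\|u^\top X\|_q\le L\sqrt q\,|u|$ for all $u\in\mathbb R^d$ and $q\ge1$.

b) For every $x$, we have $F(0|x)=\tau$, $f(0|x)\ge L^{-1}$ and $\|f(\cdot|x)\|_{C^s}\le L$.

The dependence of $f$ on $x$ only has to be measurable. Since $s\ge1/2$ and $0\le f\le L$,

$$|f(t|x)-f(t'|x)|\le L|t-t'|^{1/2}.\tag{1}$$

We write

$$H=\mathbb E[f(0|X)XX^\top],\qquad \psi_i=\tau-\mathbb I\{\varepsilon_i\le0\},\qquad \gamma_{n,d}=\Big(\frac d{n\log n}\Big)^{(s+1)/2}.$$

The eigenvalues of $H$ lie in $[L^{-2},2L^3]$.

### 2.2 Polynomial Approximation

For a bounded measurable $g$ on $[-1,1]$, define the Chebyshev coefficients

$$c_0(g)=\frac1\pi\int_0^\pi g(\cos\vartheta)\,d\vartheta,\qquad c_j(g)=\frac2\pi\int_0^\pi g(\cos\vartheta)\cos(j\vartheta)\,d\vartheta\quad(j\ge1).$$

Let $T_j$ be the Chebyshev polynomials. For even $k$, the de la Vallée Poussin mean is

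$$V_kg=\sum_{j=0}^{k-1}\min\{1,\,2-2j/k\}\,c_j(g)\,T_j .$$

For a function on $\mathbb R$, we apply $V_k$ to its restriction to $[-1,1]$.

**Lemma 1.** The linear operator $V_k$ has the following properties.

a) It fixes all polynomials of degree at most $k/2$.

b) The absolute values of the monomial coefficients of $V_kg$ sum to at most $3^k\sup_{[-1,1]}|g|$.

c) Suppose that $k\ge2\lceil s\rceil+2$ and that $g^{(\lceil s\rceil)}$ is Hölder on $\mathbb R$ of order $s+1-\lceil s\rceil$ with constant $K$. Then, for all $t\in\mathbb R$,

$$|g(t)-V_kg(t)|\le CK\{k^{-s-1}+(3|t|)^k\}.$$

**Definition 2 (Multi-affine indicator).** For $e\in\mathbb R$, write $V_k[\mathbb I\{e\le\cdot\}](t)=\sum_{j=0}^kb_j(e)t^j$, and set

$$B_k(e;t_1,\dots,t_k)=\sum_{j=0}^kb_j(e)\,t_1\cdots t_j .$$

Empty products equal one. The function $B_k$ is affine in each $t_l$. It equals $\mathbb I\{e\le0\}$ whenever $|e|>1$.

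## 3 Estimation via Multi-Affine Corrections

Throughout this section $d\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. We put

$$\bar d=\max\{d,\log n\},\qquad r=\sqrt{\bar d/n}.$$

### 3.1 Formulation of the Estimator

Split the sample into four folds $I_1,\dots,I_4$ of equal size, discarding at most three observations. Let $\ell_\tau(t)=t(\tau-\mathbb I\{t<0\})$. We start from the ordinary estimator and the Hessian estimator of Powell (1991):

$$\tilde\beta\in\arg\min_\beta\sum_{i\in I_1}\ell_\tau(Y_i-X_i^\top\beta),\qquad \hat H=\frac1{2r|I_2|}\sum_{i\in I_2}X_iX_i^\top\,\mathbb I\{|Y_i-X_i^\top\tilde\beta|\le r\}.$$

If $\hat H$ is singular, $\hat H^{-1}$ denotes its pseudo-inverse. It remains to estimate $\delta=\beta^*-\tilde\beta$.

**Lemma 2.** There is $C_0=C_0(L)\ge1$ such that the event

$$\mathcal E=\{|\delta|\le C_0r,\ \|\hat H-H\|\le C_0\sqrt r\}$$

has probability at least $1-2/n$.

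Given a bandwidth $h$, vectors $v_1,\dots,v_k$ and a block $I$ of observations, define the update

$$U_k(v_1,\dots,v_k;I)=v_1+\frac{\hat H^{-1}}{|I|}\sum_{i\in I}X_i\Big\{\tau-B_k\Big(\frac{Y_i-X_i^\top\tilde\beta}h;\frac{X_i^\top v_1}h,\dots,\frac{X_i^\top v_k}h\Big)\Big\}.\tag{2}$$

Let $S_I=|I|^{-1}\sum_{i\in I}H^{-1}X_i\psi_i$. The next result shows that an update shrinks both the bias and the noise of its inputs, and adds the classical linear term $S_I$.

**Proposition 1 (One update).** Condition on a value of $(\tilde\beta,\hat H)$ in $\mathcal E$. Let $k$ be even with $2\lceil s\rceil+2\le k\le\bar d$, and let $r\le h\le1$. Let $v_1,\dots,v_k$ be i.i.d. with mean $\mu$, and put $\sigma=\|v_1-\mu\|_{\rm w}$. Suppose that

$$\sqrt k\,(|\delta|+|\mu|)+\sqrt{\bar d}\,\sigma\le \frac h{140L}.\tag{3}$$

Let $I$ be an independent block of $m$ observations and $U=U_k(v_1,\dots,v_k;I)$. Then, with $\eta_k=C4^k\sqrt h$,

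$$|\mathbb EU-\delta|\le\eta_k|\mu-\delta|+C(h/k)^{s+1},\tag{4}$$

$$\|U-\mathbb EU-S_I\|_{\rm w}\le\eta_k(\sigma+m^{-1/2}).\tag{5}$$

The constants do not depend on $k$, $h$ or $m$.

We apply the update a fixed number of times with a constant degree, and then once with a logarithmic degree. Fix an integer $s_0\ge s$ and set

$$k_0=2s_0+2,\qquad J=2s_0,\qquad k_1=2\Big\lfloor\frac{\kappa\log n}{24}\Big\rfloor,\qquad h=M\sqrt{k_1}\,r,$$

where $M=140L(4C_0+15L^3k_0^{J/2})$.

**Algorithm 1.**

1. Compute $\tilde\beta$ on $I_1$ and $\hat H$ on $I_2$.
2. Cut $I_3$ into blocks of size $m_0=\lfloor |I_3|/(k_1k_0^J)\rfloor$.
3. Define a level-$0$ estimate to be the zero vector. A level-$j$ estimate is $U_{k_0}$ applied to $k_0$ level-$(j-1)$ estimates and a new block. No block is used twice.
4. Build $k_1$ level-$J$ estimates $v_1,\dots,v_{k_1}$. Each uses at most $k_0^J$ blocks.
5. Compute $\tilde\beta+U_{k_1}(v_1,\dots,v_{k_1};I_4)$.
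6. Repeat steps 1–5 for the four cyclic orderings of the folds, and output the average $\hat\beta$.

The algorithm depends on $s$ only through the upper bound $s_0$.

### 3.2 Asymptotic Behavior of the Estimator

**Theorem 1 (Linear expansion).** Let $d\le n^{1-\kappa}$, $P\in\mathcal P_d(s,L)$ and $|a|=1$. With probability at least $1-Cn^{-\kappa/8}$,

$$\Big|a^\top(\hat\beta-\beta^*)-\frac1n\sum_{i=1}^na^\top H^{-1}X_i\psi_i\Big|\le C\gamma_{n,d}+Cn^{-1/2-\kappa/16}.$$

In particular, $a^\top(\hat\beta-\beta^*)=O_P(n^{-1/2}+\gamma_{n,d})$, uniformly in $P$ and $a$.

Let $\Omega_a=\tau(1-\tau)a^\top H^{-1}\Sigma H^{-1}a$. This is the asymptotic variance of ordinary quantile regression in fixed dimension.

**Corollary 1.** Suppose that $d=o(n^{s/(s+1)}\log n)$, and take $\kappa=1/(2s_0+2)$. Then

$$\sup_{P\in\mathcal P_d(s,L)}\ \sup_{|a|=1}\ \sup_{t\in\mathbb R}\Big|P\Big(\sqrt n\,a^\top(\hat\beta-\beta^*)\le t\sqrt{\Omega_a}\Big)-\Phi(t)\Big|\to0 .$$

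### 3.3 The Structure of the Correction

We give an informal account of the rate. A good estimate of $\beta^*$ has error about $n^{-1/2}$ in each fixed direction, but error $r$ in Euclidean norm. A nonlinear score converts the second kind of error into the first. For example, a quadratic term $v^\top Av$ in a centered error $v$ can have mean of order $r^2=d/n$. With independent copies, $v_1^\top Av_2$ has mean zero and standard deviation at most of order $rn^{-1/2}$. Update (2) uses this at every degree.

The bias that remains comes from approximating $F(\cdot|x)$ by a polynomial. At degree $k$, the approximation has to hold on an interval of length $h\asymp\sqrt k\,r$, so its resolution is $h/k\asymp r/\sqrt k$. The noise is amplified exponentially in $k$, but only for a fraction $O(h)$ of the observations. This permits $k\asymp\log n$ and gives the resolution $\sqrt{d/(n\log n)}$. The next section shows that no estimator has a finer resolution.

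## 4 Lower Bound via High-Frequency Perturbations

### 4.1 Two Indistinguishable Mixtures

Let $X=(A,Z)$ with $Z\sim\mathcal N(0,I_{d-1})$. The variable $A$ is either the constant $1$ or an independent uniform sign, and all results of this section hold for either choice. In the first case $\beta_1^*$ is an intercept, and the errors that we construct are independent of $X$. In the second case $2\beta_1^*$ is the quantile gap between two groups. We assume that $L\ge L_0(s,\tau)$, so that the class contains these examples.

**Proposition 2 (Indistinguishability).** Suppose that $1+4\log n\le d\le n$. There are a number $\Delta\ge c\gamma_{n,d}$, a prior $\pi$ on $\theta\in\mathbb R^{d-1}$, and laws $P_\theta^0,P_\theta^1\in\mathcal P_d(s,L)$ with the above design, such that:

a) $\beta^*=(0,\theta)$ under $P^0_\theta$, and $\beta^*=(\Delta,\theta)$ under $P^1_\theta$;

b) the mixtures $\int(P_\theta^0)^{\otimes n}\,d\pi$ and $\int(P_\theta^1)^{\otimes n}\,d\pi$ are at total variation distance at most $Cn^{-1/2}$.

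The two families differ by an oscillation of the error density. Uncertainty about $\theta$ blurs each residual by about $\sqrt{d/n}$, which hides the oscillation.

### 4.2 The Minimax Rate and the Dimension Threshold

**Theorem 2 (Minimax lower bound).** For $2\le d\le n$,

$$\inf_{\check\beta_1}\ \sup_{P\in\mathcal P_d(s,L)}P\Big(|\check\beta_1-\beta_1^*|\ge c\,(n^{-1/2}+\gamma_{n,d})\Big)\ge\frac13,$$

where the infimum is over all estimators.

Theorems 1 and 2 identify the minimax rate, in probability, for $2\le d\le n^{1-\kappa}$.

Call a sequence of estimators $\check\beta_1$ *uniformly normal* if there are positive numbers $\Omega_n(P)$, bounded above uniformly in $n$ and $P$, such that

$$\sup_{P\in\mathcal P_d(s,L)}\ \sup_t\Big|P\Big(\sqrt n(\check\beta_1-\beta_1^*)\le t\sqrt{\Omega_n(P)}\Big)-\Phi(t)\Big|\to0 .$$

**Corollary 2.** Let $2\le d=d_n\le n$. A uniformly normal sequence of estimators exists if and only if

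$$d=o\big(n^{s/(s+1)}\log n\big).$$

For $s=1/2$ the threshold is $n^{1/3}\log n$, so at this smoothness a cubic condition is necessary up to a logarithm. The threshold is $\sqrt n\log n$ for Lipschitz densities and $n^{2/3}\log n$ for densities with a Lipschitz derivative. We do not determine the minimax rate for $s<1/2$, or for $d=n^{1-o(1)}$.

## 5 Computation and Estimation Procedures

### 5.1 Computation of the Estimator

For $e=\cos\vartheta$ with $\vartheta\in[0,\pi]$, the Chebyshev coefficients of $\mathbb I\{e\le\cdot\}$ are $c_0=\vartheta/\pi$ and $c_j=2\sin(j\vartheta)/(\pi j)$. Hence $B_k$ can be evaluated in $O(k^2)$ operations. Algorithm 1 solves four quantile regression linear programs and then uses $O(nd^2+nd\log n+n\log^2n)$ operations. The constants and the number of blocks grow quickly with $s_0$, and we have not optimized them for moderate sample sizes.

### 5.2 Estimation of the Limiting Variance

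Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\hat\Omega_a=\tau(1-\tau)a^\top\hat H^{-1}\hat\Sigma\hat H^{-1}a$. The standard sub-Gaussian covariance bound gives $\|\hat\Sigma-\Sigma\|=O_P(r)$ (Vershynin, 2018, Section 4.7). Together with Lemma 2, this yields $\hat\Omega_a/\Omega_a\to1$ in probability, uniformly over the class. Under the condition of Corollary 1, the interval

$$a^\top\hat\beta\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat\Omega_a/n}$$

therefore has asymptotic coverage $1-\alpha$, uniformly over $\mathcal P_d(s,L)$.

## Appendix A Proofs

We use two elementary facts. If $\zeta$ and $v$ are independent random vectors, conditioning on $\zeta$ gives

$$\|\zeta^\top v\|_2\le(\mathbb E|\zeta|^2)^{1/2}\,\|v\|_{\rm w}.\tag{A.1}$$

If $W\in\mathbb R^d$ satisfies $\|u^\top W\|_q\le K\sqrt q$ for all unit $u$ and all $q\ge1$, then

$$\big\||W|\big\|_q\le10K\sqrt{d+q}.\tag{A.2}$$

Indeed, $|W|$ is at most twice the maximum of $|u^\top W|$ over a $1/2$-net of size at most $5^d$. The $L^{d+q}$ norm of this maximum is at most $5K\sqrt{d+q}$.

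Lemmas 1 and 2 are proved in Appendix A.3.

### A.1 Proofs of Section 3

**Proof of Proposition 1.** On $\mathcal E$ we have $\|\hat H^{-1}\|\le2L^2$. Let $(X,\varepsilon)$ be a new observation, and let $\mathbb E_X$ integrate over $X$ alone. Put $t_l=X^\top v_l/h$ and

$$Q(x)=h^{-1}\{|x^\top\delta|+|x^\top\mu|+\sigma|x|\}.$$

Given $X$, the variables $t_l$ are independent and $\mathbb E[t_l^2|X]\le Q(X)^2$. By (A.2), the inequality $k\le\bar d$, and (3),

$$\|Q(X)\|_{4k}\le\frac Lh\Big\{2\sqrt k(|\delta|+|\mu|)+10\sigma\sqrt{5\bar d}\Big\}\le\frac16.\tag{A.3}$$

**Step 1: the conditional mean.** Since $Y-X^\top\tilde\beta=\varepsilon+X^\top\delta$, the conditional distribution function of $(Y-X^\top\tilde\beta)/h$ given $X=x$ is

$$g_x(t)=F(ht-x^\top\delta\,|\,x).$$

Let $\bar b_j(x)$ be the monomial coefficients of $V_kg_x$. By Fubini's theorem, $\bar b_j(x)$ is the conditional mean of $b_j((Y-X^\top\tilde\beta)/h)$. Therefore

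$$G(v_1,\dots,v_k):=\mathbb E[U|v_1,\dots,v_k]=v_1+\hat H^{-1}\mathbb E_X\Big[X\Big\{\tau-\sum_{j=0}^k\bar b_j(X)t_1\cdots t_j\Big\}\Big].$$

This map is affine in each argument, so $\mathbb EU=G(\mu,\dots,\mu)$.

By (1), on $[-1,1]$ the function $g_x$ is within $Lh^{3/2}$ of $g_x(0)+hf(-x^\top\delta|x)\,t$. Define $e_1(x)=\bar b_1(x)-hf(-x^\top\delta|x)$, and $e_j(x)=\bar b_j(x)$ for $j\ge2$. Parts a) and b) of Lemma 1 give $|e_j(x)|\le3^kLh^{3/2}$.

Let $\tilde H=\mathbb E[f(-X^\top\delta|X)XX^\top]$. For a constant vector $G_0$,

$$G(v_1,\dots,v_k)=G_0+(I-\hat H^{-1}\tilde H)v_1-\hat H^{-1}\sum_{j=1}^k\mathbb E_X[Xe_j(X)t_1\cdots t_j].\tag{A.4}$$

By (1), $\|\tilde H-H\|\le C|\delta|^{1/2}$. Hence $\|I-\hat H^{-1}\tilde H\|\le C\sqrt r$.

**Step 2: contraction in the weak norm.** Consider either of two cases: $w_l=v_l$ and $\nu=\mu$, or $w_l=\mu$ and $\nu=\delta$. We claim that

$$\|G(w_1,\dots,w_k)-G(\nu,\dots,\nu)\|_{\rm w}\le C4^k\sqrt h\,\|w_1-\nu\|_{\rm w}.\tag{A.5}$$

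The linear term of (A.4) contributes at most $C\sqrt r\,\|w_1-\nu\|_{\rm w}$. For the other terms, we use the telescoping identity

$$\prod_{i=1}^j\frac{X^\top w_i}h-\Big(\frac{X^\top\nu}h\Big)^j=\sum_{l=1}^j\Pi_{jl}\,\frac{X^\top(w_l-\nu)}h,\qquad \Pi_{jl}=\Big(\frac{X^\top\nu}h\Big)^{l-1}\prod_{i=l+1}^j\frac{X^\top w_i}h .$$

Fix a unit vector $u$. Up to sign, the pair $(j,l)$ contributes $h^{-1}\zeta_{jl}^\top(w_l-\nu)$ in the direction $u$, where

$$\zeta_{jl}=\mathbb E_X[(u^\top\hat H^{-1}X)\,e_j(X)\,\Pi_{jl}\,X].$$

The vector $\zeta_{jl}$ is independent of $w_l$. Pair it with an arbitrary unit vector and apply Hölder's inequality with exponents $4,2,4$. This gives

$$|\zeta_{jl}|\le C3^kh^{3/2}(\mathbb E_X\Pi_{jl}^2)^{1/2}.$$

In both cases, $\mathbb E\Pi_{jl}^2\le\mathbb EQ(X)^{2(j-1)}\le1$ by (A.3). By (A.1), each pair thus contributes at most $C3^k\sqrt h\,\|w_1-\nu\|_{\rm w}$ in $L^2$. There are at most $k^2$ pairs and $k^23^k\le C4^k$, which proves (A.5).

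**Step 3: the bias.** Put $t_*=X^\top\delta/h$. Then $g_X(t_*)=F(0|X)=\tau$, and so

$$G(\delta,\dots,\delta)-\delta=\hat H^{-1}\mathbb E[X\,(g_X-V_kg_X)(t_*)].$$

Lemma 1c) applies to $g_x$ with $K=Lh^{s+1}$. By (A.3), $\|(3|t_*|)^k\|_2=(3\|t_*\|_{2k})^k\le2^{-k}$. The Cauchy–Schwarz inequality, applied in each direction, gives

$$|G(\delta,\dots,\delta)-\delta|\le Ch^{s+1}(k^{-s-1}+2^{-k})\le C(h/k)^{s+1}.$$

Together with the second case of (A.5), this proves (4).

**Step 4: the noise from the new block.** Write $\tau-B_k=\psi+W$, where $\psi=\tau-\mathbb I\{\varepsilon\le0\}$ and

$$W=\mathbb I\{\varepsilon\le0\}-B_k\big((\varepsilon+X^\top\delta)/h;t_1,\dots,t_k\big).$$

Compare both terms of $W$ with $\mathbb I\{\varepsilon+X^\top\delta\le0\}$. By Lemma 1b) and the remark after Definition 2,

$$|W|\le\mathbb I\{|\varepsilon|\le|X^\top\delta|\}+2\cdot3^k\max_{0\le j\le k}|t_1\cdots t_j|\ \mathbb I\{|\varepsilon+X^\top\delta|\le h\}.$$

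Integrate first over $\varepsilon$, using $f\le L$, and then over the $v_l$. For every unit $u$, (A.3) gives

$$\mathbb E[(u^\top X)^2W^2]\le C|\delta|+C9^kh\sum_{j=0}^k\mathbb E[(u^\top X)^2Q(X)^{2j}]\le C16^kh .$$

Since $\mathbb E[X\psi]=0$,

$$U-G(v_1,\dots,v_k)-S_I=\frac{\hat H^{-1}-H^{-1}}m\sum_{i\in I}X_i\psi_i+\frac{\hat H^{-1}}m\sum_{i\in I}\big\{X_iW_i-\mathbb E[XW|v_1,\dots,v_k]\big\}.$$

Given $v_1,\dots,v_k$, each sum has independent centered terms. The weak norm of the right side is therefore at most $C\sqrt{r/m}+C4^k\sqrt{h/m}$. Adding the first case of (A.5) proves (5). ∎

**Proof of Theorem 1.** Consider one ordering of the folds, and condition on $(\tilde\beta,\hat H)\in\mathcal E$. Since $r\le n^{-\kappa/2}$, for large $n$ we have

$$k_0\le k_1\le\bar d,\qquad r\le h\le1,\qquad \eta_{k_0}\le\tfrac12,\qquad m_0\ge \frac n{9k_1k_0^J}.$$

Moreover, $h^{s+1}/r\to0$ uniformly in $d$.

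The inputs of every update are i.i.d., because they are built in the same way from disjoint blocks. Let $\mu_j$ be the mean of a level-$j$ estimate, and let $\sigma_j$ be the weak norm of its deviation from $\mu_j$. With $C_*$ the constant in the last term of (4), we show by induction that

$$|\mu_j-\delta|\le\eta_{k_0}^{\,j}|\delta|+2C_*h^{s+1},\qquad\sigma_j\le5L^3/\sqrt{m_0}.\tag{A.6}$$

This is clear for $j=0$. If it holds for $j$, then $|\mu_j|\le3C_0r$ for large $n$, and hence

$$\sqrt{k_1}(|\delta|+|\mu_j|)+\sqrt{\bar d}\,\sigma_j\le(4C_0+15L^3k_0^{J/2})\sqrt{k_1}\,r=\frac h{140L}.$$

So level-$j$ estimates satisfy (3) for both $k=k_0$ and $k=k_1$. Inequality (4) gives the first part of (A.6) at level $j+1$. Since $\|S_I\|_{\rm w}\le2L^3/\sqrt{|I|}$, inequality (5) gives

$$\sigma_{j+1}\le\{2L^3+(5L^3+1)/2\}/\sqrt{m_0}\le5L^3/\sqrt{m_0}.$$

This completes the induction. Because $\eta_{k_0}\le C\sqrt h$, $|\delta|\le h$ and $J\ge2s$, we obtain

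$$|\mu_J-\delta|\le Ch^{s+1},\qquad\sigma_J\le C\sqrt{k_1/n}.$$

Now let $U$ be the final update. We have $4^{k_1}\le n^{0.12\kappa}$, so $\eta_{k_1}\le Ck_1^{1/4}n^{-0.13\kappa}$. In particular, $\eta_{k_1}\le Ck_1^{-s-1}$ and $\eta_{k_1}\sqrt{k_1}\le Cn^{-\kappa/8}$. Proposition 1 yields

$$|\mathbb EU-\delta|\le C\Big(\frac h{k_1}\Big)^{s+1}\le C\Big(\frac{\bar d}{n\log n}\Big)^{(s+1)/2}\le C\gamma_{n,d}+Cn^{-3/4},$$

$$\|U-\mathbb EU-S_{I_4}\|_{\rm w}\le Cn^{-1/2-\kappa/8}.$$

By Chebyshev's inequality and Lemma 2, with probability at least $1-Cn^{-\kappa/8}$,

$$|a^\top(\tilde\beta+U-\beta^*-S_{I_4})|\le C\gamma_{n,d}+Cn^{-1/2-\kappa/16}.$$

Take a union bound over the four orderings and average. The average of the four terms $S_{I_j}$ equals $n^{-1}\sum_iH^{-1}X_i\psi_i$ when $4$ divides $n$. Otherwise the difference has weak norm $O(1/n)$, and Chebyshev's inequality absorbs it in the stated bound. ∎

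**Proof of Corollary 1.** Eventually $d\le n^{1-\kappa}$, and the growth condition is equivalent to $\sqrt n\,\gamma_{n,d}\to0$. The variables $a^\top H^{-1}X_i\psi_i$ are i.i.d. and centered, with variance $\Omega_a\in[c,C]$ and third absolute moment at most $C$. The claim follows from the Berry–Esseen theorem and Theorem 1. ∎

### A.2 Proofs of Section 4

Let $f_0$ be the standard Cauchy density, translated so that its distribution function satisfies $F_0(0)=\tau$. Then $c(1+y^2)^{-1}\le f_0(y)\le1$ and $|f_0'|\le f_0$. The last inequality gives

$$e^{-|t|}\le f_0(y-t)/f_0(y)\le e^{|t|}.\tag{A.7}$$

**Proof of Proposition 2.** Put $p=d-1$ and $r_0=\sqrt{p/n}\le1$. Let $\pi$ be uniform on the centered ball of radius $r_0$ in $\mathbb R^p$.

**Step 1: construction.** Fix a real Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is supported on $\{1\le|\xi|\le2\}$. For a frequency $\omega\ge1/r_0$, chosen in Step 3, and a small constant $c_1\le1$, define

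$$\Delta=c_1\omega^{-s-1},\qquad g_{\pm1}(y)=-\{F_0(\pm\Delta)-\tau\}\,\omega\,\varphi'(\omega(y\mp\Delta)).$$

These functions integrate to zero, and their Fourier transforms vanish on $(-\omega,\omega)$. Since $|F_0(\pm\Delta)-\tau|\le\Delta$ and $\omega\ge1$,

$$\|g_{\pm1}\|_{C^s}\le Cc_1,\qquad|g_{\pm1}(y)|\le\frac{Cc_1}{(1+y^2)^2},\qquad\int\frac{g_{\pm1}^2}{f_0}\le C\Delta^2\omega\le C\omega^{-2}.\tag{A.8}$$

The last inequality uses $s\ge1/2$. The constants do not depend on $\omega$. Choose $c_1$ so that $|g_{\pm1}|\le f_0/2$. Then $f_0+g_{\pm1}$ is a density. Its $\tau$-quantile is exactly $\pm\Delta$, because $\int_{-\infty}^{\pm\Delta}g_{\pm1}=\tau-F_0(\pm\Delta)$.

Under $P_\theta^0$, let $Y-Z^\top\theta$ have conditional density $f_0$ given $X$. Under $P_\theta^1$, let it have conditional density $f_0+g_A$. Both laws belong to $\mathcal P_d(s,L)$ for $L\ge L_0(s,\tau)$, and a) holds.

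By (A.7) and (A.8), for $g\in\{0,g_1,g_{-1}\}$,

$$\int\frac{\{(f_0+g)(y-t)-f_0(y)\}^2}{f_0(y)}\,dy\le2(e^{|t|}-1)^2+Ce^{|t|}\omega^{-2}.$$

Average over $t=Z^\top\theta\sim\mathcal N(0,|\theta|^2)$. For $|\theta|\le r_0$ and $j\in\{0,1\}$, we get

$$\chi^2(P_\theta^j\,\|\,P_0^0)\le C_1r_0^2,\tag{A.9}$$

where $C_1$ does not depend on $\omega$.

**Step 2: the posterior is spread out.** For $0\le i\le n$, define a law $\mathbb M_i$ of the sample as follows. Draw $\theta\sim\pi$. Given $\theta$, draw the first $i$ observations from $P_\theta^1$ and the others from $P_\theta^0$, independently. The mixtures in b) are $\mathbb M_0$ and $\mathbb M_n$.

Fix $i\ge1$, and let $D$ consist of all observations except the $i$th. The law of $(\theta,D)$ is the same in the constructions of $\mathbb M_{i-1}$ and $\mathbb M_i$. Let $\theta'$ be a draw from the posterior $\pi(\cdot|D)$, conditionally independent of $\theta$ given $D$. We bound the chance that $\theta'$ is close to $\theta$ by the $\chi^2$ form of Fano's argument (see Chen et al., 2016).

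Consider the reference law under which $\theta\sim\pi$ and $D\sim(P_0^0)^{\otimes(n-1)}$ are independent, and $\theta'$ is drawn from the same kernel $\pi(\cdot|D)$. Under this law, $\{|\theta-\theta'|\le\lambda r_0\}$ has probability at most $\lambda^p$, by comparison of volumes. By (A.9), the density of the actual law with respect to the reference law has second moment at most $(1+C_1r_0^2)^n\le e^{C_1p}$. With $\lambda=e^{-C_1-2}$, the Cauchy–Schwarz inequality gives

$$\mathbb P(|\theta-\theta'|\le\lambda r_0)\le(e^{C_1p}\lambda^p)^{1/2}=e^{-p}\le n^{-4}.\tag{A.10}$$

**Step 3: replacing one observation.** Set $\omega=\sqrt{8\log n}/(\lambda r_0)$. Then $\omega\ge1/r_0$ and $\Delta\ge c\gamma_{n,d}$.

Write $(A,Z)$ for the covariates of the $i$th observation. They are independent of $(\theta,D,\theta')$. Given $(D,A,Z)$, the conditional densities of the $i$th response under $\mathbb M_i$ and $\mathbb M_{i-1}$ differ by

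$$u(y)=\int g_A(y-Z^\top\theta)\,\pi(d\theta|D).$$

Hence $2\,\mathrm{TV}(\mathbb M_i,\mathbb M_{i-1})=\mathbb E\int|u|$.

The Fourier transform of $u$ is that of $g_A$ multiplied by $\phi(\xi)=\int e^{-\mathrm i\xi Z^\top\theta}\pi(d\theta|D)$. This factor is independent of $A$. Integrating over the Gaussian vector $Z$ and using (A.10), we find for $|\xi|\ge\omega$ that

$$\mathbb E|\phi(\xi)|^2=\mathbb Ee^{-\xi^2|\theta-\theta'|^2/2}\le n^{-4}+e^{-\omega^2\lambda^2r_0^2/2}=2n^{-4}.$$

The transform of $g_A$ vanishes for $|\xi|<\omega$. Plancherel's identity and (A.8) therefore give $\mathbb E\int u^2\le Cn^{-4}$.

The pointwise bound in (A.8) also gives $\mathbb E\int y^2|u(y)|\,dy\le C\{1+\mathbb E(Z^\top\theta)^2\}\le C$. Splitting the integral at $|y|=n$, we obtain

$$\mathbb E\int|u|\le\sqrt{2n}\,\Big(\mathbb E\int u^2\Big)^{1/2}+n^{-2}\,\mathbb E\int y^2|u(y)|\,dy\le Cn^{-3/2}.$$

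Summing over $i=1,\dots,n$ proves b). ∎

**Proof of Theorem 2.** We use Le Cam's testing bound. Suppose that two mixtures are at total variation distance at most $1/3$, and that $\beta_1^*=0$ under the first and $\beta_1^*=t$ under the second. Then every estimator has error at least $t/2$ with probability at least $1/3$ under some component of one of them.

First take $Y=tA+\varepsilon$, with $\varepsilon\sim f_0$ independent of $X$, and compare $t=0$ with $t=1/(4\sqrt n)$. By (A.7), the $\chi^2$ divergence for one observation is at most $(e^t-1)^2\le1/(8n)$. The total variation distance between the samples is thus at most $\frac12(e^{1/8}-1)^{1/2}<1/3$. This gives the lower bound $cn^{-1/2}$.

If $d\ge1+4\log n$, Proposition 2 gives the lower bound $c\gamma_{n,d}$. Otherwise $\gamma_{n,d}\le Cn^{-1/2}$, and the first bound suffices. Taking the larger of the two bounds completes the proof. ∎

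**Proof of Corollary 2.** Sufficiency is Corollary 1. If the growth condition fails, there is a subsequence along which Proposition 2 applies and $\sqrt n\,\Delta\ge c'$ for some $c'>0$. Suppose that $\check\beta_1$ is uniformly normal, with $\Omega_n(P)\le\bar\Omega$. Uniformly over $\theta$ in the support of $\pi$,

$$P_\theta^0(\check\beta_1\le\Delta)\ge\Phi\big(c'/\sqrt{\bar\Omega}\big)-o(1),\qquad P_\theta^1(\check\beta_1\le\Delta)=\tfrac12+o(1).$$

Integrating over $\pi$ contradicts part b) of Proposition 2. ∎

### A.3 Proofs of Technical Results

**Proof of Lemma 1.** Part a) holds because the multipliers equal one for $j\le k/2$.

For b), the recurrence $T_{j+1}=2tT_j-T_{j-1}$ shows that the absolute coefficients of $T_j$ sum to at most $3^j$. Since $|c_j(g)|\le2\sup|g|$ and $2\sum_{j<k}3^j\le3^k$, the claim follows.

For c), substitute $t=\cos\vartheta$. Then $V_k$ becomes twice the Fejér mean with multipliers $(1-j/k)_+$, minus the Fejér mean with multipliers $(1-2j/k)_+$. Fejér means are contractions in the supremum norm, so $V_k$ has norm at most $3$ on $[-1,1]$.

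Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) provides a polynomial of degree at most $k/2$ that is within $C_sKk^{-s-1}$ of $g$ on $[-1,1]$. By a), $|g-V_kg|\le4C_sKk^{-s-1}$ on this interval.

For $|t|>1$, let $R$ be $g$ minus its Taylor polynomial of degree $\lceil s\rceil$ at zero. Then $|R(t')|\le K|t'|^{s+1}$ for all $t'$, and $g-V_kg=R-V_kR$ by a). Part b) gives

$$|g(t)-V_kg(t)|\le K|t|^{s+1}+K3^k|t|^k\le2K(3|t|)^k.\qquad∎$$

**Proof of Lemma 2.** The argument is standard, and we include it to cover $s<1$. Let $m=|I_1|=|I_2|$. Let $\mathcal L_m(v)$ be the average over $I_1$ of $\ell_\tau(\varepsilon_i-X_i^\top v)-\ell_\tau(\varepsilon_i)$, and let $\mathcal L(v)$ be its mean. By (1), for $|v|\le c$,

$$\mathcal L(v)=\mathbb E\int_0^{X^\top v}\{F(t|X)-\tau\}\,dt\ge\tfrac12v^\top Hv-L\,\mathbb E|X^\top v|^{5/2}\ge\frac{|v|^2}{4L^2}.$$

The loss $\ell_\tau$ is $1$-Lipschitz. Let $R_i$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (A.2) give

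$$\Big\|\sup_{|v|\le t}|\mathcal L_m(v)-\mathcal L(v)|\Big\|_q\le4t\,\Big\|\,\Big|\frac1m\sum_{i\in I_1}R_iX_i\Big|\,\Big\|_q\le Ct\sqrt{\frac{d+q}m}.$$

Take $q=\log n$. By Markov's inequality, the supremum is at most $Ctr$ with probability at least $1-1/n$. Choose $t=C'r$ with $C'=C'(L)$ large. On this event, $\mathcal L_m>0=\mathcal L_m(0)$ on the sphere of radius $t$. By convexity every minimizer lies inside the sphere, so $|\delta|\le C'r$.

Condition on such a value of $\delta$. Then

$$\mathbb E\hat H=\mathbb E\Big[XX^\top\frac1{2r}\int_{-r}^rf(t-X^\top\delta|X)\,dt\Big],$$

and (1) gives $\|\mathbb E\hat H-H\|\le C\sqrt r$.

For a unit vector $u$, let $\xi=(u^\top X)^2\,\mathbb I\{|\varepsilon+X^\top\delta|\le r\}$. For integers $q\ge2$,

$$\mathbb E\xi^q\le2Lr\,(2L^2q)^q\le r\,q!\,C^q .$$

By Bernstein's inequality in its moment form, the average of $m$ copies of $\xi$ is within $C(\sqrt{rz/m}+z/m)$ of its mean, with probability at least $1-2e^{-z}$. Take $z=4\bar d$ and a union bound over a $1/4$-net of the sphere of size at most $9^d$. With probability at least $1-1/n$,

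$$\|\hat H-\mathbb E\hat H\|\le Cr^{-1}(r^{3/2}+r^2)\le C\sqrt r .$$

All constants in this proof depend only on $L$. ∎
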